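# Off-Policy Evaluation with Estimated Logging Policy: An Exact Equivalence with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned from $n$ logged trajectories when the logging policy is only known to lie in a class of $M$ policies and the value function is unrestricted. For the least favorable class, it is exactly what can be learned from infinitely many trajectories in the presence of a hidden confounder that shares $(\log M)/n$ nats with the trajectory. When $\log M$ is proportional to $n$, the smallest valid confidence set converges to the identified set of this sensitivity model, and every decision problem about the mean environment has the same minimax risk in both settings. For the policy value, one information modulus gives the finite-sample minimax error up to universal constants when $M\ge n$, and with the exact constant when $\log M\gg\sqrt n\log n$. The results hold for every horizon and a general family of coverage conditions. If the importance ratio is only square integrable, estimating the logging policy multiplies the minimax error by order $\sqrt{\log M}$.

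## 1 Introduction

Before a new policy is deployed, one would like to know its expected return. Off-policy evaluation (OPE) estimates this value from trajectories logged under another policy. When the logged decisions were made by people, their probabilities were never recorded, and the logging policy must be estimated.

Lee and Paik (2024) study this situation with a fixed parametric logging model. Their estimator, `DRUnknown`, accounts for the effect of estimating the logging policy, and they leave its finite-sample behavior open. In fixed-dimensional asymptotics a correct logging model is as good as the logging policy itself. With no model at all, uniformly consistent evaluation is impossible (Robins and Ritov, 1997). Large models lie between these extremes.

We show that what is lost with a large model is a known quantity of hidden confounding. The data contain everything that the logger used, but the analyst cannot tell which part was used. A class of size $M$ can conceal $(\log M)/n$ nats per trajectory in this way, and no more.

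Our contributions are the following.

- We construct a procedure, `InfoOPE`, that reduces any logging class to a stratification with residual confounding of at most about $(\log M)/n$ nats. Its confidence set cannot be improved without further knowledge of the class (Theorem 3).
- We show that the equivalence holds for every continuous loss, including the regret of policy selection (Theorem 4).
- We characterize the finite-sample minimax error of the policy value (Theorem 5).
- We evaluate this error when the importance ratio has a bounded $p$-th moment. It is of order $\sqrt{C/n}+(C\log M/n)^{1-1/p}$, where $C$ measures coverage, with no further dependence on the horizon (Theorem 8).

## 2 Problem Setup

### 2.1 Decision Processes

A trajectory is $z=(o_0,a_0,o_1,\dots,a_{T-1},o_T)$, where $o_0=x_0$ is the initial state and $o_t=(r_{t-1},x_t)$. States, actions and rewards take finitely many values, and $\mathcal Z$ is the set of trajectories.

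An *environment* gives the law of each $o_t$ given the past. A *policy* does the same for each $a_t$. We identify them with the products $e(z)$ and $\mu(z)$ of these conditional probabilities. The trajectory law is then $e\mu$, and every law on $\mathcal Z$ factorizes in this way. Environments form a compact convex set $\mathcal E$. They include all Markov decision processes (MDPs) on these spaces, and each is an MDP with the history as its state.

For a target policy $\pi$ and a return $G(z)\in[0,1]$, the value is $V(e)=\sum_z e(z)\pi(z)G(z)$. The cumulative importance ratio is $\rho=\pi/\mu$.

### 2.2 Off-Policy Evaluation Problem

Each trajectory comes with an observed context $s$ from a countable set $\mathcal S$, such as a patient's full record. An *instance* consists of a law for $s$ and a pair $(e_s,\mu_s)$ for each $s$. We observe $n$ independent copies $(s_i,z_i)$, with $z_i\sim e_{s_i}\mu_{s_i}$. The *mean environment* $\bar e=\mathbb E e_s$ determines the value $V^\pi=V(\bar e)$ of every target policy.

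**Assumption 1 (Coverage).** All pairs $(e_s,\mu_s)$ lie in a known nonempty compact set $\mathcal P$. For each $\mu$, the set $\{e:(e,\mu)\in\mathcal P\}$ is convex.

**Assumption 2 (Correct Logging Model).** The map $s\mapsto\mu_s$ belongs to a known class $\Pi=\{\mu^1,\dots,\mu^M\}$.

Assumption 1 allows an almost sure bound on $\rho$, a moment bound on $\rho$, stepwise overlap, or no restriction at all. We assume nothing else about $s\mapsto e_s$. The minimax error is
$$\mathcal R_n(M)=\sup_{\mathcal S,\ |\Pi|\le M}\ \inf_{\widehat V}\ \sup_{\text{instances}}\mathbb E|\widehat V-V^\pi| .$$
Procedures may be randomized.

### 2.3 Hidden Confounding

A *confounded experiment* is a random triple $(Y,e,\mu)$ with $(e,\mu)\in\mathcal P$. A trajectory $Z$ is drawn from $e\mu$. The analyst sees the stratum $Y$ and $Z$, but not the confounder $U=(e,\mu)$. Let $q=\mathbb E[e\mu\mid Y]$, and let $H$ denote entropy. The *strength* of the experiment is
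$$I(U;Z\mid Y)=\mathbb E\,\mathrm{KL}(e\mu\,\|\,q)=\mathbb E[H(q)-H(e\mu)].$$
It counts the information in the whole trajectory, including the rewards.

Infinite data reveal the law $\Lambda$ of $q$. The *identified set* is
$$\mathcal I_R(\Lambda)=\{\mathbb Ee:\ \text{the experiment has } q\sim\Lambda\text{ and strength at most }R\}.$$
We write $\mathcal I_R(P)$ when $\Lambda$ is the point mass at $P$. The relaxed set $\mathcal I_R^\varepsilon(\Lambda)$ contains each $\theta\in\mathcal E$ for which some random triple $(q,e,\mu)$, with $q\sim\Lambda$ and $(e,\mu)\in\mathcal P$, satisfies
$$\|\theta-\mathbb Ee\|_1\le\varepsilon,\qquad \mathbb E\big\|\mathbb E[e\mu\mid q]-q\big\|_1\le\varepsilon,\qquad \mathbb E[H(q)-H(e\mu)]\le R+\varepsilon. \tag{1}$$

An experiment is *finite* if it takes finitely many values. The *information modulus* is
$$\Delta(R,\eta)=\tfrac12\sup\{\mathbb EV(e_+)-\mathbb EV(e_-)\},$$
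over pairs of finite experiments with the same $Y$, strengths at most $R$, and $\mathbb E\|\sqrt{q_+}-\sqrt{q_-}\|_2^2\le\eta$. It is nonnegative and nondecreasing. It is also concave, because two pairs can be combined by adding a coin toss to $Y$. For $R>0$, Lemma 10 shows that $\Delta(R,0)$ is half the supremal width of the intervals $V(\mathcal I_R(\Lambda))$.

## 3 Previous Methods for Off-Policy Evaluation

### 3.1 Off-Policy Evaluation with Unknown Logging Policy

Estimating a correct logging model can reduce asymptotic variance (Hirano et al., 2003; Hanna et al., 2021; Zhou et al., 2025). Cao et al. (2009) and Lee and Paik (2024) fit the value model with this effect in mind.

Several studies treat large models with a single decision and bounded weights. Wang and Shah (2024) obtain root-$n$ inference with a sparse logistic propensity and an arbitrary outcome regression. Gu et al. (2026) and Gu (2026) show that the stochastic error of a general nuisance class need only enter through its square. These results give orders of magnitude. They do not give exact risks or optimal confidence sets, and they do not cover long horizons or unbounded weights. For multi-armed bandits, Ma et al. (2022) show that an unknown logging policy can be costly when its probabilities are not bounded below.

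Sensitivity analysis assumes that a confounder is really unobserved and lets the user choose its strength (Rosenbaum, 2002; Namkoong et al., 2020). Jung and Kang (2026) and Breunig (2026) give information-theoretic treatments of confounding. In our setting nothing is unobserved, and both the sensitivity model and its budget are derived.

### 3.2 Related Techniques

For a linear functional on one convex model, the Hellinger modulus determines the minimax error (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). For unions of convex models, the general bounds leave a gap that grows with the logarithm of the number of models (Cai and Low, 2004; Juditsky and Nemirovski, 2020). That logarithm is our object of study.

Our lower bounds use the soft covering argument of Wyner (1975) and Han and Verdú (1993). Our stratification uses defensive forecasting (Vovk et al., 2005). It is related to calibeating (Foster and Hart, 2023) and to multicalibration against a class of propensity scores (Kim et al., 2022). Our point estimator combines the saddle-point construction of Juditsky and Nemirovski with the optimized weight updates of Lattimore and György (2021) and Foster et al. (2022).

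## 4 Proposed Method: `InfoOPE`

### 4.1 `InfoOPE` for Confidence Sets

Fix $\delta>0$. Choose a finite set $\mathcal G$ of strictly positive laws on $\mathcal Z$ such that every law $p$ satisfies $p\le\exp(\delta)q$ pointwise for some $q\in\mathcal G$. A fine net mixed slightly with the uniform law has this property.

Each policy defines a convex set $\{(e\mu,e):(e,\mu)\in\mathcal P\}$. These sets are totally bounded in the Hausdorff distance induced by $\|\cdot\|_1$. We can therefore label policies by a finite set $\mathcal U$ so that policies with the same label have sets within distance $\delta$. Empty sets receive their own label. Let $u_{ij}$ be the label of $\mu^j_{s_i}$. Neither $\mathcal G$ nor $\mathcal U$ depends on $\Pi$.

We assign strata $Y_i\in\mathcal G$ in order. An *expert* is a pair $(j,f)$ with $j\le M$ and $f:\mathcal G\times\mathcal U\to\mathcal G$. Its weight before trajectory $i$ is
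$$\prod_{l<i} f(z_l\mid Y_l,u_{lj})\big/Y_l(z_l).$$
Let $p_i(z\mid q)$ be the weighted average of $f(z\mid q,u_{ij})$ over experts. Without looking at $z_i$, draw $Y_i$ from a law $\omega_i$ on $\mathcal G$ such that
$$\max_z\sum_{q\in\mathcal G}\omega_i(q)\frac{p_i(z\mid q)}{q(z)}\le\exp(\delta). \tag{2}$$

**Proposition 1 (Residual Information).** *A solution of (2) exists. With probability at least $1-\exp(-n\delta)$, for all $j$ simultaneously, the empirical law of $(Y_i,u_{ij},z_i)$ satisfies*
$$\widehat I(u_j;Z\mid Y)\le\frac{\log M}{n}+3\delta+\frac{|\mathcal G||\mathcal U|\log|\mathcal G|}{n}.$$

Let $\widehat\Lambda$ assign each stratum's frequency to its empirical trajectory law. Given $R\ge(\log M)/n$, the output is
$$\mathcal C_n=\mathcal I_R^{\varepsilon}(\widehat\Lambda),$$
where $\varepsilon$ and $\delta$ tend to zero slowly. This is a sensitivity analysis of the stratified data.

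#### 4.1.1 Intuitive Understanding of `InfoOPE`

Suppose that the context lists $M$ features and the logger reads one of them. If this feature carries more than $(\log M)/n$ nats about the trajectory, the forecasts pick it up and the strata adjust for it. If it carries less, many irrelevant features can fit the data equally well by chance. The relevant feature then acts as a hidden confounder.

### 4.2 `InfoOPE` for Point Estimation

For a single value we can avoid discretization. Candidate $j$ defines the compact convex *cell*
$$\mathcal K_j(s)=\{(e\mu^j_s,V(e)):(e,\mu_s^j)\in\mathcal P\}.$$
A *mixture* is a finite experiment with constant $Y$. It has weights $\nu_u$, trajectory laws $P_u$, barycenter $q=\sum_u\nu_uP_u$, mean value $v$, and strength $I$.

Fix $\lambda>0$ and $\beta_+,\beta_-\in[0,1/2]$. For a pair of mixtures indexed by $\sigma=\pm$, put $g_\sigma=\sum_u\nu_{\sigma u}P_{\sigma u}^{1-\beta_\sigma}q_\sigma^{\beta_\sigma}$. Define
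$$D=\sup\Big\{\frac\lambda2(v_+-v_-)+\log\sum_z\sqrt{g_+(z)g_-(z)}\Big\},$$
over pairs with at most $M$ atoms each.

The estimator keeps two positive probability vectors $w_+,w_-$ on the candidates, initially uniform. On seeing $s_i$, it chooses a score $\psi_i$ and positive probability vectors $w'_\pm(z)$ such that
$$\sum_zP(z)\exp\{\sigma\lambda(v-\psi_i(z))\}\Big(\frac{w_{\sigma j}}{w'_{\sigma j}(z)}\Big)^{\beta_\sigma}\le\exp\Big(D+\frac1{4n}\Big) \tag{3}$$
for all $\sigma$, all $j$, and all $(P,v)\in\mathcal K_j(s_i)$. This is a convex feasibility problem. The estimator then replaces $w_\sigma$ by $w'_\sigma(z_i)$. Its output is
$$\widehat V=\frac1n\sum_{i=1}^n\psi_i(z_i)+\frac{(\beta_+-\beta_-)\log M}{2\lambda n}.$$

Let $b=\max_{\mathcal P}V-\min_{\mathcal P}V\le1$.

**Proposition 2 (Error of the Point Estimator).** *Problem (3) is always feasible, and*
$$\mathbb E|\widehat V-V^\pi|\le\frac1\lambda\Big(D+\frac{(\beta_++\beta_-)\log M}{2n}+\frac1n\Big)+\frac b{2\sqrt n}.$$

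## 5 Theoretical Properties

In the first two theorems, $\mathcal P$ and $R>0$ are fixed and $M=\lfloor\exp(nR)\rfloor$.

**Theorem 3 (Equivalence of Confidence Sets).** *The parameters $\varepsilon,\delta\to0$ can be chosen so that the following hold.*

*(a) $\Pr(\bar e\in\mathcal C_n)\to1$, uniformly over context sets, classes of size at most $M$, and instances.*

*(b) Suppose $(e_s,\mu_s)=(e_0,\mu_0)$ for all $s$, and put $P_0=e_0\mu_0$. For any sequence of classes, $\mathcal C_n\to\mathcal I_R(P_0)$ in probability in the Hausdorff distance.*

*(c) For every $(e_0,\mu_0)\in\mathcal P$, there are context laws and classes $\Pi_n\ni\mu_0$ of size at most $M$ with the following property. If $\mathcal C_n'$ covers $\bar e$ with probability at least $1-\alpha$ in every instance of $\Pi_n$, then in the instance of (b), for every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\theta\in\mathcal I_R(P_0)}\Pr\{\operatorname{dist}(\theta,\mathcal C'_n)\le\eta\}\ge1-\alpha .$$

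In (b) and (c), any finite-valued covariates that do matter can be placed in $x_0$. At each such distribution, the sensitivity set is exactly what a valid procedure cannot rule out for the least favorable class. Since the statement concerns $\bar e$, it covers all target policies and returns at once.

**Theorem 4 (Equivalence of Decision Problems).** *Let $\mathcal D$ be a compact metric space and let $\ell:\mathcal D\times\mathcal E\to\mathbb R$ be continuous. Then*
$$\lim_{n\to\infty}\ \sup_{\mathcal S,\,|\Pi|\le M}\ \inf_{\hat d}\ \sup_{\text{instances}}\mathbb E\,\ell(\hat d,\bar e)\;=\;\sup_\Lambda\ \inf_\omega\ \sup_{\theta\in\mathcal I_R(\Lambda)}\mathbb E_{d\sim\omega}\,\ell(d,\theta).$$
*Here $\omega$ ranges over laws on $\mathcal D$, and $\Lambda$ over laws with a nonempty identified set. The minimax decision for $\mathcal C_n$ attains the limit.*

The right side is the minimax risk of an analyst with infinite data who faces a confounder of strength $R$. Taking $\mathcal D$ to be a set of policies and $\ell$ to be regret gives the exact minimax regret of off-policy selection.

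For the policy value, the equivalence extends to finite samples and much smaller classes.

**Theorem 5 (Finite-Sample Minimax Error).** *Let $n\ge4$, $M\ge2$ and $R=(\log M)/n$.*

*(a) For a universal constant $c>0$,*
$$c\Big[\Delta\Big(R,\frac1n\Big)+\frac b{\sqrt n}\Big]\le\mathcal R_n(M)\le25\,\Delta\Big(\frac{\log(Mn)}n,\frac1n\Big)+\frac b{2\sqrt n}.$$

*(b) There is $K$, depending only on $\mathcal P$, such that whenever $R\ge\zeta:=K(\log n)/\sqrt n$,*
$$\Delta(R-\zeta,0)-\zeta\le\mathcal R_n(M)\le\Delta(R+\zeta,0)+\zeta .$$

By concavity, the two sides of (a) agree up to a universal factor when $M\ge n$, for every horizon, state space and coverage condition. Concavity and (b) also show that, unless $\Delta(\cdot,0)\equiv0$,
$$\mathcal R_n(M)=(1+o(1))\,\Delta\Big(\frac{\log M}n,0\Big)\qquad\text{when }\frac{\log M}{\sqrt n\log n}\to\infty .$$

**Corollary 6 (Double Robustness).** *Let $\mathcal P$ consist of all pairs with $\pi(a\mid h)\le B\mu(a\mid h)$ at every history $h$. Theorem 5 remains true if each of the $M$ candidates may be either a logging policy or a value function, and at least one is correct. Its lower bounds hold even if the entire instance is known to be one of $M$.*

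## 6 Examples

### 6.1 Contextual Bandits

Take $T=1$, one state and two actions. The target plays action 1, which has a Bernoulli reward with mean $y$. Action 0 has reward zero. The logger plays action 1 with probability $t\in[1/C,1]$. Write $\mathrm{kl}$ for the Bernoulli divergence.

**Proposition 7 (Limit Interval).** *At $t_0\in(1/C,1)$ and $y_0\in(0,1)$, the upper endpoint of $V(\mathcal I_R(P_0))$ is $y_0+\kappa R+o(R)$ as $R\to0$, where*
$$\kappa=\sup_{(t,y)\ne(t_0,y_0)}\frac{(y-y_0)(1-t/t_0)}{\mathrm{kl}(t\|t_0)+t\,\mathrm{kl}(y\|y_0)}\in(0,\infty).$$

The excess is of order $R$, rather than $\sqrt R$, because the confounder must spend information on both the action and the reward.

### 6.2 Reinforcement Learning

For $p\in[2,\infty]$ and $C\ge2$, let $\mathcal P_{p,C}$ consist of the pairs with $e\pi\ll e\mu$ and $\|\rho\|_{L^p(e\mu)}\le C^{1-1/p}$. For $p=2$, these are quantitative versions of the two assumptions of Lee and Paik (2024).

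**Theorem 8 (Horizon-Free Rates).** *Let $\mathcal P=\mathcal P_{p,C}$ and $M\ge n\ge4$. For every horizon, all finite spaces and every target policy, $\mathcal R_n(M)$ is at most a universal constant times*
$$\min\Big\{1,\ \sqrt{\frac Cn}+\Big(\frac{C\log M}n\Big)^{1-1/p}\Big\}.$$
*A matching lower bound holds already with $T=1$, two states, two actions and binary rewards.*

With a known logging policy, importance sampling has error at most $\sqrt{C/n}$. For $n\gg C$, this rate survives estimation exactly when $\log M\lesssim(n/C)^{(p-2)/(2p-2)}$. At $p=2$, the required sample size is multiplied by order $\log M$. Thus the fixed-model conclusion that estimation costs nothing does not hold uniformly under square integrability.

### 6.3 Conclusion

In the worst case, a correct logging model of size $M$ leaves the same uncertainty as a hidden confounder of strength $(\log M)/n$. This determines the optimal confidence sets, the minimax risks of decisions, and the finite-sample error of off-policy evaluation.

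## 7 Broader Impact

This work is theoretical. It indicates that intervals based only on asymptotic variance can be too narrow when the logging model is large, even if that model is correct.

## Appendix A: Missing Proofs

Throughout, $\varphi(x)=x\log x-x+1$, and $\lesssim$ hides universal constants.

### A.1 Proof of Proposition 1

For any law $r$ on $\mathcal Z$, choose $q\in\mathcal G$ with $r\le\exp(\delta)q$. Then $\sum_zr(z)p_i(z\mid q)/q(z)\le\exp(\delta)$. The minimax theorem for finite games gives (2).

At step $i$, the average expert weight is multiplied by $p_i(z_i\mid Y_i)/Y_i(z_i)$. Given the past and $s_i$, the variables $Y_i$ and $z_i$ are independent. The final average weight therefore has mean at most $\exp(n\delta)$. By Markov's inequality, with probability at least $1-\exp(-n\delta)$, every expert satisfies
$$\sum_i\log\frac{f(z_i\mid Y_i,u_{ij})}{Y_i(z_i)}\le\log M+|\mathcal G||\mathcal U|\log|\mathcal G|+2n\delta .$$

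Fix $j$. Let $\widehat P_{qu}$ be the empirical trajectory law in the group $\{Y_i=q,\ u_{ij}=u\}$, and choose $f$ with $\widehat P_{qu}\le\exp(\delta)f(\cdot\mid q,u)$. The left side divided by $n$ is at least the frequency-weighted mean of $\mathrm{KL}(\widehat P_{qu}\|q)$, minus $\delta$. Replacing $q$ by the empirical law of its stratum can only decrease this mean, and gives $\widehat I(u_j;Z\mid Y)$. ∎

### A.2 Proof of Proposition 2

Let an adversary choose a probability vector $(t_{\sigma j})$ over signs and nonempty cells, and points $(P_{\sigma j},v_{\sigma j})\in\mathcal K_j(s_i)$. The payoff is the $t$-average of the logarithm of the left side of (3).

This payoff is continuous and convex in $(\psi,w')$. As a sum of perspectives of bounded continuous concave functions, it is continuous and concave in $(t,tP,tv)$, which ranges over a compact convex set. Sion's (1958) theorem permits exchanging infimum and supremum under these conditions. It suffices to show that the infimum is at most $D$ against each fixed adversary.

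If $\sum_jt_{+j}\ne1/2$, adding a constant to $\psi$ drives the payoff to $-\infty$. Otherwise $\nu_{\sigma j}=2t_{\sigma j}$ defines two mixtures. Take $w'_{\sigma j}(z)$ to be the posterior $\nu_{\sigma j}P_{\sigma j}(z)/q_\sigma(z)$, defined arbitrarily where $q_\sigma=0$. Mixing it slightly with the uniform vector makes it positive at arbitrarily small cost.

Since $\sum_j\nu_{\sigma j}\log(w_{\sigma j}/\nu_{\sigma j})\le0$, Jensen's inequality bounds the payoff by
$$\frac\lambda2(v_+-v_-)+\frac12\sum_\sigma\log\sum_zg_\sigma(z)\exp(-\sigma\lambda\psi(z)).$$
Choose $\exp(\lambda\psi)=\sqrt{(g_++\eta)/(g_-+\eta)}$. Both inner sums are at most $\sum_z\sqrt{(g_++\eta)(g_-+\eta)}$. Letting $\eta\to0$ proves feasibility.

Now multiply the conditional bounds (3) for the true candidate $j$. The weight ratios telescope to a number at least $1/M$. With $\bar v=n^{-1}\sum_iV(e_{s_i})$, the definition of $\widehat V$ gives, for both signs,
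$$\mathbb E\exp\{\sigma\lambda n(\bar v-\widehat V)\}\le\exp\{nD+\tfrac14+\tfrac12(\beta_++\beta_-)\log M\}.$$
Add the two bounds and apply Jensen's inequality, using $1/4+\log2<1$. Finally, $\mathbb E|\bar v-V^\pi|\le b/(2\sqrt n)$. ∎

### A.3 Simulating a Confounder with a Logging Class

In a finite experiment of strength $I$, put $\iota=\log\{(e\mu)(Z)/q(Z)\}$. Then $\mathbb E[\iota^2\exp(|\iota|/2)]\le K_0:=3|\mathcal Z|+3$. To see this, use $x^2\exp(-x/2)\le3$ for $x\ge0$. On $\{\iota<0\}$, change measure to $Z\sim q$. On $\{\iota>0\}$, use $\iota\le\log(1/q(Z))$. Taylor's theorem now gives
$$|\mathbb E\exp(t\iota)-1-tI|\le K_0t^2/2\qquad(|t|\le1/2). \tag{4}$$

Take $k$ finite experiments with the same $Y$, conditional trajectory laws $q_l$, strengths $I_l$ and mean environments $\theta_l$. Let the context list $Y$ and, for each $l$, $m$ copies $(e^{lj},\mu^{lj})$ of the $l$-th pair. All copies are independent given $Y$.

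Instance $(l,j)$ uses the pair $(e^{lj},\mu^{lj})$ listed in the context. Its mean environment is exactly $\theta_l$, and the $km$ logging policies form the class $\Pi$. Let $\mathbb P_l$ be the law of the data averaged over $j$. Let $\mathbb Q_l$ have the same contexts, with $z_i\sim q_l(Y_i)$.

**Lemma 9 (Soft Covering).** *Let $n\ge4$. There is $K_1$, depending only on $|\mathcal Z|$, such that:*

*(i) if $\log m\ge nI_l+K_1\sqrt n\log n$, then $\mathrm{TV}(\mathbb P_l,\mathbb Q_l)\le2/\sqrt n$;*

*(ii) if $nI_l\le c\log(3m)$, then $\mathrm{TV}(\mathbb P_l,\mathbb Q_l)\le3\sqrt c+2c$.*

*Proof.* Drop $l$, and let $L_j$ be the likelihood ratio of instance $j$ against $\mathbb Q$. Under $\mathbb Q$, given all $(Y_i,z_i)$, the $L_j$ are i.i.d. with mean one. Also $\mathbb E_{\mathbb Q}\varphi(L_j)=nI$.

Fix $\xi\ge1$. Split $L_j-1$ according to whether $L_j\le\xi$, and center both parts conditionally. Bound the average of the first parts in $L^2$ and that of the second parts in $L^1$. On $[0,\xi]$, we have both $(x-1)^2\le\xi x+1$ and $(x-1)^2\le2\xi\varphi(x)$. Therefore
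$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{\frac{\xi\min(1,nI)}{2m}}+\mathbb E_{\mathbb Q}[L_1;L_1>\xi].$$

For (i), take $\xi=m/n$. The last term is the probability that a sum of $n$ independent copies of $\iota$ exceeds $\log\xi$. By (4) with $t=n^{-1/2}$, it is at most $\exp\{K_0/2+(nI-\log\xi)/\sqrt n\}$. This is at most $n^{-1/2}$ for large $K_1$.

For (ii), take $\xi=9\sqrt m$. The last term is at most $nI/(\log\xi-1)$. Conclude using $\log(3m)\le2+\log m\le2\sqrt m$. ∎

**Lemma 10 (Discretization).** *Let $R,\eta>0$ and $\theta_1,\dots,\theta_k\in\mathcal I_R(\Lambda)$. There are $k$ finite experiments with the same $Y$ and $q$, strengths strictly below $R$, and mean environments within $\eta$ of the $\theta_l$. If $\Lambda$ is the point mass at $e_0\mu_0$ with $(e_0,\mu_0)\in\mathcal P$, we may keep $q\equiv e_0\mu_0$.*

*Proof.* Partition the simplex into finitely many small Borel sets, and let the new $Y$ be the set containing $q$. Then $\mathbb E[e\mu\mid Y]=\mathbb E[q\mid Y]$ is the same in all $k$ experiments. Uniform continuity of $H$ makes the increase in strength arbitrarily small.

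In each stratum, Carathéodory's theorem gives a finitely supported law on $\mathcal P$ with the same means of $e$, $e\mu$ and $H(e\mu)$. Finally, with a small probability $\eta'$, use an additional stratum containing one fixed pair, chosen to be $(e_0,\mu_0)$ in the last case. This multiplies the strengths by $1-\eta'$. Choose $\eta'$ first and the partition second. ∎

### A.4 Proof of Theorem 3

We first record a closedness property:
$$\Lambda_k\to\Lambda\text{ weakly},\quad\varepsilon_k\to0,\quad\theta_k\in\mathcal I_R^{\varepsilon_k}(\Lambda_k),\quad\theta_k\to\theta\quad\Longrightarrow\quad\theta\in\mathcal I_R(\Lambda). \tag{5}$$
Indeed, the triples in (1) lie in a compact space, so a subsequence converges in law. The limit satisfies $\mathbb E[f(q)(e\mu-q)]=0$ for every continuous $f$, hence $\mathbb E[e\mu\mid q]=q$. The other two conditions pass to the limit by continuity.

**(a)** Fix $\varepsilon$ and $\delta$, and let $j$ be the true candidate. Group the observations by $(Y_i,u_{ij})=(y,u)$. In each group, the points $(e_{s_i}\mu_{s_i},e_{s_i})$ lie within $\delta$ of one of the convex sets from Section 4.1. Their average is therefore within $\delta$ of some $(e_{yu}\mu_{yu},e_{yu})$ with $(e_{yu},\mu_{yu})\in\mathcal P$.

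The arrays
$$1\{Y_i=y,u_{ij}=u\}\big(1\{z_i=z\}-(e_{s_i}\mu_{s_i})(z)\big)$$
are martingale differences, so their average has expected $\ell_1$ norm at most $\sqrt{|\mathcal G||\mathcal U||\mathcal Z|/n}$. Also $\mathbb E\|n^{-1}\sum_ie_{s_i}-\bar e\|_1\le|\mathcal Z|/\sqrt n$.

Given the data, draw $(y,u)$ from its empirical law. Set $(e,\mu)=(e_{yu},\mu_{yu})$, and let $q$ be the empirical trajectory law of stratum $y$. With probability tending to one uniformly,
$$\mathbb E\|e\mu-\widehat P_{yu}\|_1\le2\delta,\qquad\|\mathbb Ee-\bar e\|_1\le2\delta,\qquad\mathbb E[H(q)-H(\widehat P_{yu})]\le R+4\delta.$$
The last bound is Proposition 1. Since $q=\mathbb E[\widehat P_{yu}\mid y]$ and $H$ is uniformly continuous, (1) holds with $\theta=\bar e$ once $\delta=\delta(\varepsilon)$ is small. The convergence is uniform for each fixed $\varepsilon$, so it persists when $\varepsilon\to0$ slowly enough.

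**(b)** Here the same martingale bound gives $\mathbb E\int\|q-P_0\|_1\,d\widehat\Lambda\le\sqrt{|\mathcal G||\mathcal Z|/n}$. When $\varepsilon\to0$ slowly enough, both $\int\|q-P_0\|_1d\widehat\Lambda$ and $\int|H(q)-H(P_0)|d\widehat\Lambda$ are at most $\varepsilon$ with probability tending to one.

On this event, take any experiment defining a point of $\mathcal I_R(P_0)$ and draw $q\sim\widehat\Lambda$ independently of it. The resulting triple satisfies (1), so $\mathcal I_R(P_0)\subset\mathcal C_n$. Conversely, (5) places $\mathcal C_n$ in any fixed neighborhood of $\mathcal I_R(P_0)$ for large $n$.

**(c)** Apply Lemma 10 to a finite $\eta'$-net of $\mathcal I_R(P_0)$, with accuracy $\eta'$, obtaining means $\theta'_1,\dots,\theta'_k$. Use the construction of A.3 with $m=\lfloor(M-1)/k\rfloor$, and add $\mu_0$ to the class.

All the laws $\mathbb Q_l$ equal the data law $\mathbb Q$ of the instance in (b). Since $I_l<R$, Lemma 9(i) applies for large $n$. Coverage gives $\mathbb P_l(\theta_l'\in\mathcal C_n')\ge1-\alpha$, and so
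$$\mathbb Q(\theta'_l\in\mathcal C_n')\ge1-\alpha-2/\sqrt n.$$
Let $\eta'\to0$ slowly with $n$. ∎

### A.5 Proof of Theorem 4

For nonempty $\mathcal C\subset\mathcal E$, put $r(\mathcal C)=\inf_\omega\sup_{\theta\in\mathcal C}\mathbb E_\omega\ell(d,\theta)$. Let $r^*$ be the right side of the theorem.

Consider any $\varepsilon_k\to0$ and nonempty sets $\mathcal I_R^{\varepsilon_k}(\Lambda_k)$. Along a subsequence, $\Lambda_k\to\Lambda$. By (5), $\mathcal I_R(\Lambda)$ is nonempty and these sets eventually lie in any neighborhood of it. Uniform continuity of $\ell$ therefore gives
$$\limsup_{\varepsilon\to0}\ \sup_\Lambda r(\mathcal I^\varepsilon_R(\Lambda))\le r^*.$$
Theorem 3(a) and boundedness of $\ell$ prove the upper bound. The decision is arbitrary when $\mathcal C_n$ is empty.

For the lower bound, fix $\Lambda$ and apply Lemmas 10 and 9(i) to a finite $\eta$-net of $\mathcal I_R(\Lambda)$, with $m=\lfloor M/k\rfloor$. Every $\mathbb P_l$ is within $2/\sqrt n$ of a common law $\mathbb Q$. If a rule has decision law $\omega$ under $\mathbb Q$, its worst risk is at least $\max_l\mathbb E_\omega\ell(d,\theta_l')-o(1)$, uniformly over rules. Let $n\to\infty$, then $\eta\to0$, and take the supremum over $\Lambda$. ∎

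### A.6 Proof of Theorem 5

**Lower bounds.** Apply the construction of A.3 to a pair of experiments with mean values $v_+\ge v_-$, taking $m=\lfloor M/2\rfloor\ge M/3$. The triangle inequality gives
$$\mathcal R_n(M)\ge\tfrac12(v_+-v_-)\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}. \tag{6}$$

For (b), take any pair admissible for $\Delta(R-\zeta,0)$. Then $\mathbb Q_+=\mathbb Q_-$. For large $K$, Lemma 9(i) bounds the distance in (6) by $4/\sqrt n$.

For (a), take any pair admissible for $\Delta(cR,c/n)$ with $c=10^{-3}$. The Hellinger bound for products gives $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\sqrt c$. By Lemma 9(ii), the distance in (6) is at most $7\sqrt c+4c<1/2$. Concavity yields $\mathcal R_n(M)\ge(c/2)\Delta(R,1/n)$.

For the remaining term, use two contexts whose values differ by $b$, and give the first one probability $1/2\pm1/(8\sqrt n)$. The two data laws are within total variation $1/2$, so $\mathcal R_n(M)\ge b/(16\sqrt n)$.

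**A bound on $D$.** For a pair of mixtures, Jensen's inequality gives $g_\sigma\le q_\sigma$. Put
$$d_\sigma=1-\sum_zg_\sigma,\qquad h=\|\sqrt{g_+}-\sqrt{g_-}\|_2,\qquad\Phi=d_++d_-+h^2.$$
Then $\sum_z\sqrt{g_+g_-}=1-\Phi/2$, and hence
$$D\le\tfrac12\sup\{\lambda(v_+-v_-)-\Phi\}. \tag{7}$$
Since $\|\sqrt{q_\sigma}-\sqrt{g_\sigma}\|_2^2\le d_\sigma$, the triangle inequality also gives
$$\|\sqrt{q_+}-\sqrt{q_-}\|_2^2\le3\Phi,\qquad\|q_+-q_-\|_1\le d_++d_-+2h. \tag{8}$$

**Upper bound in (a).** Let $N=Mn$ and $\beta_\pm=\beta=1/(2\log N)$. Put $f(x)=(1-\beta)x+\beta-x^{1-\beta}$, so that $d_\sigma=\sum_u\nu_{\sigma u}\mathbb E_{q_\sigma}f(P_{\sigma u}/q_\sigma)$. Both $f$ and $\varphi$ vanish to first order at 1, and $f''\ge\beta\varphi''/4$ on $(0,N]$. Thus $f\ge\beta\varphi/4$ on $[0,N]$.

Atoms of weight at least $1/N$ have likelihood ratio at most $N$. The other atoms contribute at most $\sum\nu_u\log(1/\nu_u)\le M(\log N)/N$ to the strength. Consequently,
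$$I_\sigma\le(8d_\sigma+1/n)\log N .$$
Take any $\Delta_*>\Delta((\log N)/n,1/n)$. By (8) and concavity, $(v_+-v_-)/2\le(8n\Phi+1)\Delta_*$. With $\lambda=1/(16n\Delta_*)$, (7) gives $D\le\lambda\Delta_*$. Proposition 2 bounds the error by $25\Delta_*+b/(2\sqrt n)$.

**Upper bound in (b).** Below, $K'$ depends only on $\mathcal P$ and may change between occurrences. Put $R'=R+\zeta$.

Allow the two experiments defining $\Delta(\cdot,0)$ to have separate budgets. The resulting function is concave and nondecreasing, so it has a nonnegative supergradient at $(R',R')$. Thus there are $\gamma_\pm\ge0$ such that all pairs of mixtures with equal barycenters satisfy
$$v_+-v_-\le2\Delta(R',0)+\sum_\sigma\gamma_\sigma(I_\sigma-R'). \tag{9}$$
Set $\Gamma=1+\gamma_++\gamma_-$, $\beta=1/(\sqrt n\log n)$, $\lambda=\beta/\Gamma$ and $\beta_\sigma=\lambda\gamma_\sigma\le1/2$. For any pair of mixtures, $d_\sigma=1-\mathbb E\exp(-\beta_\sigma\iota)$. By (4) and $1-\exp(-x)\le x$,
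$$\beta_\sigma(I_\sigma-K_0\beta)\le d_\sigma\le\beta\log|\mathcal Z|. \tag{10}$$

We next equalize the barycenters. Let $\mathcal Q$ be the convex hull of $\{e\mu:(e,\mu)\in\mathcal P\}$. The symmetric convex set $\mathcal Q-\mathcal Q$ contains a neighborhood of zero in its linear span. Hence $q_+-q_-=x(Q_--Q_+)$ for some $Q_\pm\in\mathcal Q$ and $0\le x\le K'\|q_+-q_-\|_1$.

Add to mixture $\sigma$ a mixture with barycenter $Q_\sigma$, giving it weight $t=x/(1+x)$. The new barycenters agree, and $t\le K'(\beta+h)$ by (8) and (10). Each mean value changes by at most $t$. By the chain rule, each strength increases by at most
$$H(t,1-t)+t\log|\mathcal Z|\le t\log(n|\mathcal Z|)+1/n.$$

Apply (9) to the new pair and substitute into (7), using (10):
$$\frac{2D}\lambda\le2\Delta(R',0)-(\gamma_++\gamma_-)R'+\Gamma\sup_{h\ge0}\Big\{K'(\beta+h)\log n+\frac1n-\frac{h^2}\beta\Big\}.$$
The supremum is at most $K'(\log n)/\sqrt n$, and $1/(\lambda n)=\Gamma(\log n)/\sqrt n$. Proposition 2 therefore bounds the error by
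$$\Delta(R',0)-\tfrac12(\gamma_++\gamma_-)\zeta+\Gamma K'(\log n)/\sqrt n .$$
Since $K'$ does not depend on $K$, taking $K\ge2K'$ completes the proof. ∎

### A.7 Proof of Corollary 6

The upper bounds use only two facts. Each cell is a compact convex subset of $\{(e\mu,V(e)):(e,\mu)\in\mathcal P\}$, and one candidate's cells contain the truth at every context.

At a given context, a value candidate specifies $Q(h,a)$, the expected total return under $\pi$ after $(h,a)$. Put $V_Q(h)=\sum_a\pi(a\mid h)Q(h,a)$, with $V_Q=G$ at complete trajectories. Let its cell consist of the points $(P,\mathbb E_PV_Q(o_0))$ such that, for all $h$ and $a$,
$$\pi(a\mid h)P(h)\le BP(h,a),\qquad\sum_oP(h,a,o)\{V_Q(h,a,o)-Q(h,a)\}=0 .$$
These constraints are linear, so the cell is compact and convex. The first gives a factorization $P=e\mu$ in $\mathcal P$, with $\mu=\pi$ at null histories. The second is the Bellman equation at every history that $\pi$ can reach, so $V(e)=\mathbb E_PV_Q(o_0)$.

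Each lower bound in A.6 uses at most $M$ fully specified instances. ∎

### A.8 Proof of Proposition 7

Pinsker's inequality and $t\ge1/C$ show that $\kappa$ is finite. It is positive because we may take $y>y_0$ and $t<t_0$. The denominator is the divergence of the trajectory law of $(t,y)$ from $P_0$.

An experiment with barycenter $P_0$ satisfies $\mathbb E[t(y-y_0)]=0$. Hence
$$\mathbb Ey-y_0=\mathbb E[(y-y_0)(1-t/t_0)]\le\kappa I .$$
Conversely, put weight $w$ on any $(t,y)$. Put the remaining weight on the pair $(t_0,y_0)+O(w)$ that restores the barycenter, which lies in $\mathcal P$ for small $w$. This second pair contributes $O(w^2)$ to both the displayed expectation and the strength. Let $w\to0$ and optimize over $(t,y)$. ∎

### A.9 Proof of Theorem 8

Let $P\ll q$ be trajectory laws, and reveal the $2T+1$ coordinates one at a time. Let $A_k$ be the product of the one-step likelihood ratios of $P$ against $q$ over the environment steps up to $k$. Let $B_k$ be the product over the action steps. Set $A_0=B_0=1$, and use the ratio 1 after the history has become $P$-null.

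Under $q$, the processes $A$, $B$ and $L=AB$ are martingales, and $A$ and $B$ never move together. In expectations, symbols without an index denote terminal values.

**Lemma 11.** *The sum $F=\sum_k(1-B_{k-1})(A_k-A_{k-1})$ satisfies $\mathbb E_q|F|\lesssim\mathrm{KL}(P\|q)$.*

*Proof.* Write $J=\mathrm{KL}(P\|q)=\mathbb E\varphi(L)$. Davis's (1970) inequality states that, for a martingale $N$ starting at zero, $\mathbb E\max_k|N_k|$ and $\mathbb E(\sum_k(N_k-N_{k-1})^2)^{1/2}$ agree up to universal factors. Thus the sum $N^{\rm env}$ of its increments at environment steps satisfies
$$\mathbb E|N^{\rm env}|\lesssim\mathbb E\max_k|N_k|. \tag{11}$$

*Step 1: the two factors.* As in the Pythagorean lemma of Bar-Yossef et al. (2004),
$$\mathbb E(1+B)(\sqrt A-1)^2=4-2\mathbb E(1+B)\sqrt A\le4-4\mathbb E\sqrt L\le2J.$$
Let $\chi(x)=x^2$ for $|x|\le1$ and $\chi(x)=2|x|-1$ otherwise. This function is convex and $\chi(x-1)\le6(\sqrt x-1)^2$ for $x\ge0$. So $\mathbb E\chi(A-1)\lesssim J$.

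Put $A^*=\min\{1,\max_k|A_k-1|\}$. Split the terminal value $A-1$ according to whether $|A-1|\le1$. Doob's $L^2$ inequality for the first part and his weak $L^1$ inequality for the second give $\mathbb E(A^*)^2\lesssim J$. The same bounds hold for $B$.

*Step 2: the product.* Let $L^*=\max_kL_k$. The maximal inequality for the submartingale $(L_k-3x/4)_+$ gives $q(L^*>x)\le(4/x)\mathbb E(L-3x/4)_+$. Integrating over $x\ge2$,
$$\mathbb E(L^*-2)_+\le4\,\mathbb E[L\log(2L/3);L>3/2]\lesssim J .$$

*Step 3: stopping.* Let $\Omega$ be the event that $|A_k-1|$ or $|B_k-1|$ ever exceeds $1/2$. Let $\tau$ be the first such time, or the final time if there is none. Step 1 gives $q(\Omega)\lesssim J$. Since $|x|\le1+\chi(x)$, optional stopping gives
$$\mathbb E[\,|A_\tau-1|+|B_\tau-1|;\ \Omega\,]\lesssim J.$$

Consider the martingale $N=(A-1)(B-1)$, stopped at $\tau$. Only one factor moves at $\tau$, so
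$$\max_{k\le\tau}|N_k|\le A^*B^*+\tfrac12(|A_\tau-1|+|B_\tau-1|)1_\Omega .$$
The part of $F$ up to $\tau$ is $-N^{\rm env}$. By (11) and Cauchy–Schwarz, its $L^1$ norm is $\lesssim J$.

The rest of $F$ is $(A-A_\tau)-\widetilde N^{\rm env}$, where $\widetilde N_k=L_k-L_{k\wedge\tau}$. We have
$$\mathbb E|A-A_\tau|\le2\mathbb E[A_\tau;\Omega]\lesssim J,\qquad\mathbb E\max_k|\widetilde N_k|\le2q(\Omega)+\mathbb E(L^*-2)_+\lesssim J.$$
A second application of (11) proves the lemma. ∎

**Upper bound.** Take a mixture in $\mathcal P_{p,C}$, with mean environment $\theta$ and strength $I$. Factorize its barycenter as $q=\tilde e\tilde\mu$. Define $A_u,B_u,F_u$ as above for each atom $P_u$, and put $\bar A=\sum_u\nu_uA_u$.

At every time $k$, we have $\sum_u\nu_uA_{u,k}B_{u,k}=1$. Since the factors never move together, $\sum_u\nu_uB_{u,k-1}(A_{u,k}-A_{u,k-1})=0$. Hence $\bar A-1=\sum_u\nu_uF_u$, and Lemma 11 gives
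$$\mathbb E_q|\bar A-1|\lesssim I.$$

On $\{q>0\}$, we have $e_u\pi=A_u\tilde e\pi$. This is immediate where $P_u>0$. Elsewhere the left side vanishes by absolute continuity. For the right side, consider the first step at which the history becomes $P_u$-null. If it is an environment step, then $A_u=0$. If it is an action step, absolute continuity forces $\pi=0$.

Thus $\theta\pi=\bar A\tilde e\pi$ on $\{q>0\}$, and $\theta\pi$ vanishes elsewhere. The density $W=\theta\pi/q$ equals $\mathbb E[\rho\mid Z]$ in the mixture. So $\|W\|_{L^p(q)}\le C^{1-1/p}$, and interpolation with $\mathbb E_qW=1$ gives $\mathbb E_qW^2\le C$. Since $(1-1/\bar A)_+\le\min(1,|\bar A-1|)$, Hölder's inequality yields
$$\mathrm{TV}(\theta\pi,\tilde e\pi)=\mathbb E_q[W(1-1/\bar A)_+]\lesssim(CI)^{1-1/p}. \tag{12}$$

Now take two mixtures, and put $\eta=\|\sqrt{q_+}-\sqrt{q_-}\|_2^2$. Each product of an environment and a policy sums to one, so
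$$\sum_z(\tilde\mu_++\tilde\mu_-)(\sqrt{\tilde e_+}-\sqrt{\tilde e_-})^2\le4-4\sum_z\sqrt{q_+q_-}=2\eta.$$
The function $f=(1-\tilde e_-/\tilde e_+)_+\in[0,1]$, set to zero where $\tilde e_+=0$, therefore has $\mathbb E_{q_+}f^2\le8\eta$. Consequently,
$$\mathrm{TV}(\tilde e_+\pi,\tilde e_-\pi)=\sum_z\tilde e_+\pi f\le\mathrm{TV}(\theta_+\pi,\tilde e_+\pi)+\mathbb E_{q_+}[W_+f]\le\mathrm{TV}(\theta_+\pi,\tilde e_+\pi)+\sqrt{8C\eta}.$$
Combine this with (12) and $v_+-v_-\le\mathrm{TV}(\theta_+\pi,\theta_-\pi)$. Averaging over strata with Jensen's inequality gives
$$\Delta(R,\eta)\lesssim(CR)^{1-1/p}+\sqrt{C\eta}.$$
Theorem 5(a) and the trivial bound $\mathcal R_n(M)\le1$ give the upper bound.

**Lower bound.** By monotonicity, it suffices to bound $\Delta$ for $R\le1/C$. Put $w=(CR)^{1-1/p}/2$ and $t=(CR)^{1/p}/C\le1/2$.

The target always plays action 1, and action 0 has reward zero. In state 0, the logger follows the target and the reward is zero. State 1 has probability $w$. There, with $U$ uniform on $\{1,2\}$, the logger plays action 1 with probability $Ut$, and its reward is $1\{U=2\}$. This mixture has value $w/2$.

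The single pair with action probability $3t/2$ and mean reward $2/3$ in state 1 has the same observed law. Its value is $2w/3$.

All three pairs lie in $\mathcal P_{p,C}$. For finite $p$, we have $\mathbb E\rho^p\le1+wt^{1-p}=1+C^{p-1}/2\le C^{p-1}$. For $p=\infty$, we have $t=1/C$. The two atoms of the mixture are at total variation distance $2wt=R$. Their common part carries no information about $U$, so the strength is at most $R\log2$. Hence $\Delta(R,0)\ge w/12$.

Finally, compare two unconfounded pairs that always start in state 1, play action 1 with probability $1/C$, and have mean rewards $1/2\pm y$. Their squared Hellinger distance is at most $8y^2/C$. Thus $\Delta(0,1/n)\ge\min\{1/2,\sqrt{C/(8n)}\}$. Theorem 5(a) completes the proof. ∎

## Appendix B: Limitations

The upper bounds hold for every logging class, while the lower bounds concern the least favorable class of a given size. A particular class may be easier.

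The exact results keep the finite trajectory space fixed. Only Theorems 5(a) and 8 have constants that are uniform in that space. Context features used by the target policy must be included in the trajectory. We do not determine the exact constant when $\log M$ is of order $\sqrt n\log n$ or smaller, which includes the regime where variance reduction matters.

Both procedures enumerate the $M$ candidates. They establish statistical limits and are not computationally efficient for very large classes.
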